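\documentclass[journal,onecolumn,a4paper]{IEEEtran}

\usepackage[hidelinks]{hyperref}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\ECC}{\mathrm{ECC}}
\newcommand{\BK}{\mathrm{BK}}
\newcommand{\df}{\mathrm{def}}

\title{The Overhead of Interactive Coding over Regular Networks of Densely Intersecting Broadcast Links}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study fully utilized protocols over networks of broadcast links in which any two links share at most one party, and every reception is flipped independently with a constant probability. Mukherjee and Gelles obtained an overhead of $O(\log\log k)$ when polynomially many links of $k$ parties all meet at one central party. We ask how far this overhead can be lowered by letting the links meet at different parties.

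We prove that if every link has at least $k$ parties, and a party lies on $d$ links on average, then for every $R$ some protocol of $R$ rounds needs $\Omega(R\log(2+\frac{\log k}{d}))$ noisy rounds. We give a matching deterministic scheme for every such network in which all links have $k$ parties, all parties lie on $d$ links, and each link meets at least two thirds of the links. Networks of this kind exist for every prime power $k$ and every $3\le d\le k+1$. Constant overhead therefore requires $\Omega(\log k)$ links per party, and on these networks that many suffice. In particular, projective planes admit interactive coding with constant overhead.
\end{abstract}

\section{Introduction}\label{sec:intro}

Shannon~\cite{Shannon} showed that a long message can be protected from random noise at the price of a constant factor in its length, and Schulman~\cite{S96} showed the same for a conversation between two parties. With more parties, the price depends on the network. For point-to-point networks of maximal degree $\Delta$, Rajagopalan and Schulman~\cite{RS94} gave a coding scheme that multiplies the number of rounds by $O(\log(\Delta+1))$. This factor, the \emph{overhead}, can be made constant on cliques~\cite{ABEGH}, whereas on the star with $n$ parties it is $\Theta(\log n/\log\log n)$~\cite{BEGH}.

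Broadcast links bring an obstacle of their own. Gallager~\cite{Gal} showed that $k$ parties on one noisy link can exchange one bit each in $O(\log\log k)$ rounds, and Goyal, Kindler and Saks~\cite{GKS} proved this optimal. Mukherjee and Gelles~\cite{MG} considered arbitrary protocols over $n_2$ links, each made of $n_1$ private parties and a common central party. Their overhead is $O(\log\log n_1)$ when $n_2$ is polynomial in $n_1$, and it grows as $n_2$ passes through three further regimes.

In the network of~\cite{MG}, any two links intersect at a single party, and this party is always the same. In this work we keep the single-party intersections but spread them over the network. We find that the links can then protect one another, and that the $\log\log k$ overhead can disappear. We determine how many links per party this takes, together with the whole tradeoff below that threshold.

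Earlier ways around the bound of~\cite{GKS} change the channel. They replace bit flips by erasures~\cite{GHM}, or let the parties decide adaptively when to speak~\cite{EKS}. Other works count individual broadcasts instead of rounds, either for simulating protocols with one speaker at a time on a single link~\cite{EKPS}, or for gathering one bit from every node of a graph~\cite{YKG}. We keep the channel and the cost measure of~\cite{MG}, and change only the way in which the links meet.

\subsection{Problem statement}\label{sec:prob}

\subsubsection{Communication model}
A network $\cN$ consists of $n$ parties and $v$ \emph{links}. A link is a set of at least two parties, called its members, and every party lies on some link. The \emph{degree} of a party is the number of links on which it lies. Two parties on a common link are \emph{neighbours}. The network is \emph{linear} if any two links share at most one party. The network of~\cite{MG} is linear, its links have $n_1+1$ members, and its average degree is less than $2$.

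\subsubsection{Fully utilized protocols}
In every round, every party broadcasts one bit on each of its links, and this bit is heard by the other members of that link. A party may send different bits on different links, as the central party of~\cite{MG} does. A noiseless protocol $\pi$ determines these bits from the input of the party and the bits it has received so far.

\subsubsection{Noise model}
Fix $0<\epsilon<\frac12$. In the noisy network each received bit is flipped with probability $\epsilon$, independently over senders, receivers and rounds. A \emph{simulation} $\Pi$ of $\pi$ is a fully utilized protocol for the noisy network. It \emph{succeeds} if every party outputs all the bits that it sends and receives in $\pi$. Let $T_\cN(R)$ be the least $T$ such that every protocol of $R$ rounds has a simulation of $T$ rounds that succeeds with probability at least $\frac23$ on every input. Here the simulation may use private and shared randomness. We do not restrict local computation.

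\subsection{Our results}\label{sec:res}

Our bounds are expressed by the quantity
\[
h_{k,d}\triangleq\log\Bigl(2+\frac{\log k}{d}\Bigr).
\]
The lower bound holds for all linear networks, and for protocols of every length.

\begin{theorem}\label{th:lower}
Let $\cN$ be a linear network of average degree $d$, all of whose links have at least $k\ge 2$ members. Then $T_\cN(R)=\Omega(R\cdot h_{k,d})$ for every $R\ge1$.
\end{theorem}

It is attained by every network in the following class.

\begin{definition}\label{def:dense}
A \emph{dense $(k,d)$-network} is a linear network in which every link has exactly $k$ members, every party has degree exactly $d$, and every link meets at least $2v/3$ other links.
\end{definition}

\begin{theorem}\label{th:upper}
On a dense $(k,d)$-network with $n$ parties, every protocol of $R$ rounds has a deterministic simulation that takes $O(R\cdot h_{k,d})$ rounds and fails with probability at most $n^{-R}$.
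\end{theorem}

The protocol being simulated already uses all $d$ links of every party in every round. The gain in Theorem~\ref{th:upper} is therefore not due to spare bandwidth.

\begin{corollary}\label{cor:tight}
We have $T_\cN(R)=\Theta(R\cdot h_{k,d})$ for every $R\ge1$ in each of the following cases.
\begin{enumerate}
\item The parties are the points of $\mathbb{F}_k^2$, where $k$ is a prime power, and the links are the lines in $d$ given directions, where $3\le d\le k+1$.
\item There are at least three links, each with $k$ members, all degrees equal $d$, and any two links share exactly one party.
\end{enumerate}
In particular, $T_\cN(R)=\Theta(R)$ when the links are the lines of a finite projective plane.
\end{corollary}

\begin{IEEEproof}
In the first case each link meets $(d-1)k$ of the $dk$ links. In the second it meets $v-1\ge 2v/3$ links. Thus both theorems apply. A projective plane falls under the second case, with $d=k$.
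\end{IEEEproof}

On dense networks, the overhead thus remains $\Theta(\log\log k)$ as long as $d\le(\log k)^{0.99}$. It is $\Theta(\log\log\log k)$ at $d=\log k/\log\log k$, and it is constant exactly when $d=\Omega(\log k)$. Running Gallager's scheme separately on each link, as in the first regime of~\cite{MG}, gives $O(\log\log k)$ whatever the degree. Theorem~\ref{th:lower} shows that no linear network of bounded average degree, including that of~\cite{MG}, can do better, however long the protocol.

\subsection{Techniques overview}\label{sec:tech}

As in~\cite{MG}, our simulation has two layers. The outer layer is a variant of the scheme of~\cite{RS94}. It reduces the problem to simulating a single round with polynomially small error. The new work is in the inner layer.

In $O(\log g)$ rounds, Gallager's method lets a link learn each of its bits with error $2^{-\Omega(g)}$. On a single link one needs $g\approx\log n$. We stop at $g\approx(\log n)/d$, and gain the missing factor $d$ in the exponent by coding \emph{across} links. Each party encodes its $d$ bits and places one code symbol on each of its links. The symbols travel to a common \emph{host} link, whose members decode them. Once a bit is known to a whole link, it can be forwarded inside long codewords at constant cost.

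The difficulty lies in the trip to the host. The symbols must keep their error exponent, so they have to travel in coded packets together with other symbols. Yet the $d$ symbols of one party must fail independently, and the members of a link need not agree on what they are forwarding. We colour the symbols, never mix colours in a packet, and show that each delivered bit depends on only $\mathrm{poly}(g)$ decodings. Regrouping bits into blocks and relaying their encodings through many parties is an idea of Alon et al.~\cite{ABEGH} for point-to-point networks; see also~\cite{FP}. Our routes use the random intermediate destinations of Valiant and Brebner~\cite{VB}.

For the lower bound, we let many disjoint groups chase pointers down random trees. The use of such trees, and of an analysis that periodically reveals a prefix of the correct path, comes from Braverman et al.~\cite{BEGH}. To show that most groups cannot identify their next node quickly, we adapt the argument of~\cite{GKS}. The case $R=1$ of Theorem~\ref{th:lower} amounts to this adaptation. For larger $R$ two further problems arise. The network can devote its resources to a few groups, which then do advance, and information about deep levels can accumulate over time. We show that a favoured group gains only about one level per round, and that accumulated information can be removed by revealing a proportional number of levels. Both statements hold in expectation, so no union bound over time is needed and $R$ is unrestricted.

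\subsection{Notation and conventions}

We write $[m]\triangleq\{1,\ldots,m\}$, and $\mathbf{1}_\cE$ for the indicator of an event $\cE$. Logarithms are binary, except for $\ln$. The constants hidden in Theorems~\ref{th:lower} and~\ref{th:upper} depend on $\epsilon$ only. Parties are denoted by $u,w,z$ and links by $A,B,M$. If two links meet, $A\cap B$ denotes their common party. A party with nothing to send broadcasts zeros, and a party hears its own transmissions without noise.

\subsection{Organization}

Section~\ref{sec:tools} collects standard tools. Section~\ref{sec:RS} describes the outer layer. Section~\ref{sec:exch} constructs the inner layer and proves Theorem~\ref{th:upper}. Section~\ref{sec:lower} proves Theorem~\ref{th:lower}. The two proofs that are closest to earlier work are given in the appendices.

\section{Some basic tools}\label{sec:tools}

\subsection{Codes}

\begin{lemma}[Gilbert--Varshamov bound, see~\cite{vanLint}]\label{lem:ecc}
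For all integers $K\ge8$ and $m\ge1$ there is a code $\ECC_m:\{0,1\}^m\to\{0,1\}^{Km}$ of minimum distance greater than $Km/4$. In particular, decoding to the nearest codeword corrects up to $Km/8$ errors.
\end{lemma}

\begin{lemma}[Tree codes, Lemma~1 of~\cite{S96}]\label{lem:tree}
There are a finite alphabet $\Gamma$ and a length-preserving map $\cT:\{0,1,\BK\}^*\to\Gamma^*$ with the following properties. The $j$th output symbol depends only on the first $j$ input symbols. If two strings of length $l$ have a longest common prefix of length $l-j$, then their images differ in at least $j/2$ positions.
\end{lemma}

\subsection{Probability bounds}

\begin{lemma}[Theorem~4.4 of~\cite{MU}]\label{lem:chern}
If $X$ is a sum of independent indicators and $a\ge6\,\ex X$, then $\Pr(X\ge a)\le2^{-a}$. In particular, out of $N$ independent events of probability at most $\frac1{50}$, at least $N/8$ occur with probability at most $2^{-N/8}$.
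\end{lemma}

We also use a cruder bound, obtained by a union bound over subsets. If each of $N$ events has probability at most $p$ given the outcomes of the earlier ones, then
\begin{equation}\label{eq:union}
\Pr(\text{at least $a$ of the events occur})\le2^Np^a.
\end{equation}

\subsection{Entropy deficiency}

The \emph{deficiency} of a random string $X\in\{0,1\}^l$ is $\df(X)\triangleq l-H(X)\ge0$. We write $\df(X|W)$ for the deficiency of the conditional law of $X$ given the value of $W$. This is a random variable, and
\begin{equation}\label{eq:definfo}
\ex\,\df(X|W)=\df(X)+I(X;W).
\end{equation}
If $X$ is split into substrings $X_0,X_1,\ldots,X_j$, the chain rule and the subadditivity of entropy give
\begin{equation}\label{eq:defsplit}
\ex\,\df(X_0|W)+\sum_{i=1}^j\ex\,\df(X_i|W,X_0)\le\ex\,\df(X|W).
\end{equation}

\section{A Rajagopalan--Schulman scheme for networks of small diameter}\label{sec:RS}

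Mukherjee and Gelles observed that the scheme of~\cite{RS94} can be run over broadcast links. Their statement concerns their own network, so we give a version that suits ours. It is built on the following primitive.

\begin{definition}
Let every party $u$ hold a bit $b_{u,A}$ for each link $A\ni u$. A \emph{bit-exchange algorithm} with failure probability $p$ is a deterministic protocol for the noisy network such that, on every input and except with probability $p$, all members of all links $A$ output $(b_{u,A})_{u\in A}$.
\end{definition}

Let $\pi$ have $R$ rounds, and extend it indefinitely by zeros. Each party keeps a stack, initially empty. The $j$th entry is the party's current version of what it sends in round $j$ of $\pi$, and has one bit for each of its links. In every step the party pushes or pops one entry. On each link it describes this action by a symbol, namely the bit pushed for that link, or $\BK$ for a pop. From these symbols a neighbour can reconstruct the height of the stack and the bits that concern their common link. The simulation is Algorithm~\ref{alg:rs}.

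\begin{algorithm}[ht]
\caption{The simulation $\Pi$ (actions of one party)}\label{alg:rs}
In each of $4R$ steps, do the following.
\begin{enumerate}
\item Decode the tree code symbols received so far from each neighbour to the nearest codeword, and so estimate that neighbour's stack.
\item Start the step unmarked. Become \emph{marked} if some estimated stack is lower than your own, or if one of your entries differs from what $\pi$ prescribes given the earlier entries of the estimated stacks.
\item Repeat three times: announce by a bit exchange whether you are marked, and become marked if a neighbour whose estimated height equals yours announces a mark.
\item If you are marked and your stack is nonempty, pop. Otherwise push the next message prescribed by $\pi$, given the estimated stacks.
\item On each link, encode your string of symbols by $\cT$. Send the last symbol of the encoding, using $\lceil\log|\Gamma|\rceil$ bit exchanges.
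\end{enumerate}
In each of the last $2R$ steps, after line 1, record the first $R$ entries of your stack and of the estimated stacks. Output the most frequent record.
\end{algorithm}

\begin{theorem}\label{th:rs}
Consider a linear network in which any two parties are at most three hops apart. Suppose that it has a bit-exchange algorithm with $t$ rounds and failure probability $p$. Then Algorithm~\ref{alg:rs} takes $O(tR)$ rounds and fails with probability at most $(16(c_0p)^{1/32})^R$, where $c_0=3+\lceil\log|\Gamma|\rceil$.
\end{theorem}

The proof is in Appendix~\ref{app:rs}.

\section{Bit exchange in dense networks}\label{sec:exch}

This section is devoted to the following theorem.

\begin{theorem}\label{th:exch}
For every constant $c>0$, every dense $(k,d)$-network has a bit-exchange algorithm with $O(h_{k,d})$ rounds and failure probability $n^{-c}$.
\end{theorem}

We first record some consequences of Definition~\ref{def:dense}. Each link meets exactly $k(d-1)$ others, so $d\ge2$ and $\frac23v\le k(d-1)<v$. Also $nd=vk$, and $d(k-1)<n$ because a party has $d(k-1)$ neighbours. It follows that
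\begin{equation}\label{eq:params}
k\le n\le\tfrac32k^2,\qquad d\le3k,\qquad \tfrac12kd\le v\le5k^2.
\end{equation}
Moreover, for any links $A$ and $B$, possibly equal, at least $v/3$ other links meet both. In particular, any two parties are at most three hops apart.

Let $K$ be a large constant, to be chosen as a function of $c$. All codes below are those of Lemma~\ref{lem:ecc} with this $K$. We may assume that $k$ is large in terms of $K$, since otherwise $n$ is bounded and repetition proves the theorem. By repeating every round an odd constant number of times and taking majorities, we may also assume that $\epsilon\le10^{-3}$.

\subsection{Relaying bits between links}

A \emph{request} is an ordered pair $(A,B)$ of links, possibly equal. We serve it through a link $M\notin\{A,B\}$ that meets both. The party $A\cap M$ broadcasts one bit on $M$, and the party $M\cap B$ then repeats on $B$ the bit that it heard.

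\begin{lemma}\label{lem:relay}
Let $a\ge1$ be an integer. Consider a list of requests in which every link appears at most $ak$ times as the first entry and at most $ak$ times as the second. The requests can be served in $O(a)$ rounds, with separate transmissions for separate requests.
\end{lemma}

\begin{IEEEproof}
We choose the links $M$ greedily. When $(A,B)$ is served through $M$, with $w=A\cap M$ and $w'=M\cap B$, we increment three counters $c_1(A,w)$, $c_2(w,M)$ and $c_3(w',B)$. We never let $c_1$ or $c_3$ exceed $12a$, nor $c_2$ exceed $300a$. A counter that has reached its limit is \emph{full}.

Consider the next request $(A,B)$. At most $k/12$ of the counters $c_1(A,\cdot)$ are full, and they rule out at most $k(d-1)/12\le v/12$ links $M$. The same holds for $c_3(\cdot,B)$. For each $w\in A$,
\[
\sum_{M\ni w}c_2(w,M)=\sum_{A'\ni w}c_1(A',w)\le12ad,
\]
so at most $d/25$ of the counters $c_2(w,\cdot)$ are full. Over all $w\in A$, these rule out at most $kd/25\le v/12$ links. Thus at most $v/4$ of the at least $v/3$ candidates are ruled out, and a valid $M$ exists.

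All the first transmissions fit into $300a$ rounds, and all the second ones into $12a$ further rounds.
\end{IEEEproof}

\subsection{Routing without mixing colours}

An \emph{item} is a bit that has a source link, a destination link and a colour. These three attributes are fixed in advance and known to all. Each member of the source link holds its own \emph{initial estimate} of the item. We wish to give each member of the destination link a \emph{final estimate}.

\begin{lemma}\label{lem:route}
Let $g,\chi\ge1$ be integers with $\chi(g-1)\le\log n$. Consider items with colours in $[\chi]$, such that every link is the source of at most $4Kk$ items and the destination of at most $4Kk$ items. There is a procedure of $O(1)$ rounds, in which every non-idle transmission is assigned one colour in advance, with the following property. For each final estimate of an item of colour $i$ there are
\begin{itemize}
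\item a fixed set of at most $(Kg^2)^8$ initial estimates of items of colour $i$, and
\item an event of probability at most $(Kg^2)^8\,2^{-Kg/8}$, determined by the noise on the transmissions of colour $i$,
\end{itemize}
such that the final estimate is correct whenever these initial estimates are correct and this event does not occur.
\end{lemma}

\begin{IEEEproof}
\emph{Routes.} Put $a=4K$ and $s=\lceil v^{1/4}\rceil$. Then $v\le s^4\le16v$, and $s\le3\sqrt k$ by~\eqref{eq:params}. Distribute the \emph{addresses} in $[s]^4$ so that each link owns between $1$ and $16$ of them, and select one main address for each link. Every item is given an independent uniform intermediate address. In four stages it moves from the main address of its source to the intermediate address, setting coordinates $1,2,3,4$ in turn. In four more stages it moves in the same way to the main address of its destination.

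Fix an address. After stage $j\le4$, it can hold only items whose source agrees with it in the last $4-j$ coordinates. There are at most $s^jak$ such items, and each is present with probability $s^{-j}$. After stage $4+j$, there are likewise at most $s^{4-j}ak$ candidates, each present with probability $s^{-(4-j)}$. The expected load is therefore always at most $ak$. Since $9s^42^{-6ak}<1$, Lemma~\ref{lem:chern} gives a choice of intermediate addresses for which no address ever holds more than $6ak$ items. Fix such a choice.

\emph{Packets.} In each stage, collect the items that have the same colour, the same current address and the same next address. Split each collection into \emph{packets} of exactly $g$ bits, padding the last packet with zeros. In one stage an address sends to at most $s$ addresses and receives from at most $s$. So padding adds at most $s\chi(g-1)\le3\sqrt k\log n\le k$ bits to what it sends, and to what it receives. Hence each link sends and receives at most $16\cdot7ak$ packet bits per stage.

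Suppose that a packet moves from an address of $A$ to an address of $B$. We create one request $(A,B)$ for each of the $Kg$ positions of $\ECC_g$. The member of $A$ that starts this request encodes \emph{its own} estimate of the packet, and sends the bit in that position. Each member of $B$ decodes the $Kg$ bits that it hears on $B$, and the result is its estimate of the items in the packet. These transmissions get the colour of the packet. By Lemma~\ref{lem:relay}, a stage takes $O(1)$ rounds.

\emph{Errors.} Say that $z\in B$ has a \emph{fault} on the packet if, for more than $Kg/8$ positions, one of the two receptions on the way to $z$ is flipped. Different positions use different transmissions. By Lemma~\ref{lem:chern}, a fault therefore has probability at most $2^{-Kg/8}$.

The estimate of $z$ is correct if $z$ has no fault and the at most $Kg$ encoding parties had correct estimates of the at most $g$ items of the packet. So the correctness of an estimate follows from the absence of one fault and the correctness of at most $Kg^2$ estimates of the previous stage, all of the same colour. Tracing back through the eight stages, we reach at most $(Kg^2)^8$ initial estimates and at most $\sum_{j=0}^7(Kg^2)^j\le(Kg^2)^8$ possible faults. The required event is the union of these faults.
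\end{IEEEproof}

\subsection{The bit-exchange algorithm}

Set $g=\lceil(\log n)/d\rceil$, so that
\[
d(g-1)\le\log n\le dg.
\]
Each party numbers its links from $1$ to $d$. Each party is also assigned a \emph{host} link, in such a way that no link hosts more than $\lceil n/v\rceil=\lceil k/d\rceil$ parties. A party need not lie on its host. The bit exchange is Algorithm~\ref{alg:exch}. Its second step is Gallager's method~\cite{Gal} with a free team size, as in the algorithm ExchVar of~\cite{MG}.

\begin{algorithm}[ht]
\caption{ExchHost$()$}\label{alg:exch}
\begin{enumerate}
\item \emph{Encode.} Each party $u$ encodes its $d$ input bits by $\ECC_d$ and cuts the codeword into $d$ symbols of $K$ bits. The bits of the $i$th symbol are items of colour $i$. Their source is the $i$th link of $u$, and their destination is the host of $u$.
\item \emph{Publish.} On each link $A$:
\begin{enumerate}
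\item Every item with source $A$ is broadcast $\rho$ times by its owner, where $\rho$ is the least odd integer above $\log(100g)$. All members take majorities.
\item The items of each colour are split into \emph{teams} of $g$ bits, the last team being padded with zeros. The $Kg$ code positions of every team are dealt, team after team, to the members of $A$ in cyclic order.
\item For each position dealt to it, a member encodes its majority values for the team by $\ECC_g$, and broadcasts the bit in that position.
\item Every member decodes every team. The results are its initial estimates.
\end{enumerate}
\item \emph{Gather.} Route the items by Lemma~\ref{lem:route}, with $d$ colours and packet size $g$.
\item \emph{Decode.} Every member of the host of $u$ decodes $\ECC_d$, and obtains estimates of the input bits of $u$.
\item \emph{Deliver.} Treat each input bit $b_{u,A}$ as an item whose source is the host of $u$ and whose destination is $A$. Route these items by Lemma~\ref{lem:route}, with one colour and packet size $\lceil\log n\rceil$. Output the final estimates.
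\end{enumerate}
\end{algorithm}

\begin{IEEEproof}[Proof of Theorem~\ref{th:exch}]
\emph{Rounds.} Each link is the source of $Kk$ items in step~1. Step~2a takes $K\rho=O(\log 2g)$ rounds, which is $O(h_{k,d})$ by~\eqref{eq:params}. The padding in step~2b adds at most $d(g-1)\le k$ bits per link, so step~2c takes at most $K(K+1)$ rounds. The parties hosted by one link have at most $d\lceil k/d\rceil\le k+d\le4k$ input bits in total. Hence Lemma~\ref{lem:route} applies in steps~3 and~5, and they take $O(1)$ rounds.

\emph{Step 2.} Give each transmission the colour of its item or team. Fix a team and a member $z$ of its link. Call a code position \emph{hit} if the member in charge of it has a wrong majority for some item of the team, or if that member's bit is flipped on its way to $z$. By~\eqref{eq:union}, a majority is wrong with probability at most $(2\sqrt\epsilon)^\rho\le1/(100g)$. So a position is hit with probability at most $\frac1{100}+\epsilon\le\frac1{50}$.

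Since $Kg\le k$, the positions of a team belong to distinct members. They are thus hit independently. By Lemmas~\ref{lem:ecc} and~\ref{lem:chern}, each initial estimate is correct outside an event of probability at most $2^{-Kg/8}$. This event is determined by the noise on the transmissions of the item's colour.

\emph{Steps 3 and 4.} Choose $K\ge256$ so large that
\[
2K(Kj^2)^8\,2^{-Kj/8}\le2^{-Kj/16}\qquad\text{for all }j\ge1.
\]
Fix a party $u$ and a member $z$ of its host. For $i\in[d]$, apply Lemma~\ref{lem:route} to the $K$ final estimates that $z$ holds for the $i$th symbol of $u$. Let $\cE_i$ be the union of the $K$ events given by the lemma and of the step~2 events of all the initial estimates that it lists. Outside $\cE_i$, the party $z$ has the $i$th symbol right, and
\[
\Pr(\cE_i)\le2K(Kg^2)^8\,2^{-Kg/8}\le2^{-Kg/16}.
\]
The event $\cE_i$ is determined by the noise on the transmissions of colour $i$. Hence $\cE_1,\ldots,\cE_d$ are independent. If at most $d/8$ of them occur, then at most $Kd/8$ code bits are wrong, and $z$ decodes correctly. By~\eqref{eq:union}, it errs with probability at most
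\[
2^d\,2^{-Kgd/128}\le2^{-Kgd/256}\le n^{-K/256}.
\]
There are at most $n^2$ pairs $(u,z)$.

\emph{Step 5.} There are $ndk\le n^3$ final estimates. If step~4 made no error, each of them is correct outside an event of probability at most $n^{-K/16}$. The total failure probability is thus at most $n^{2-K/256}+n^{3-K/16}$, which is at most $n^{-c}$ for large $K$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:upper}]
Take $c=160+\log c_0$ in Theorem~\ref{th:exch}, so that the failure probability $p$ satisfies $c_0p\le n^{-160}$. By Theorem~\ref{th:rs}, the simulation takes $O(R\cdot h_{k,d})$ rounds and fails with probability at most $(16n^{-5})^R\le n^{-R}$.
\end{IEEEproof}

\section{The lower bound for linear networks}\label{sec:lower}

We now prove Theorem~\ref{th:lower}. From here on, $d\ge1$ is the average degree and $\lambda\triangleq(\log k)/d$.

We always have $T_\cN(R)\ge R$. Indeed, let all parties broadcast independent uniform input bits. A party with $\Delta$ neighbours must recover $\Delta R$ such bits from the $\Delta T$ bits that it receives in $T$ rounds. It succeeds with probability at most $2^{\Delta(T-R)}$.

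We may therefore assume that $\lambda$ exceeds a large constant depending on $\epsilon$. Set
\[
t=\biggl\lfloor\frac{\log\lambda}{6\log\frac{1-\epsilon}{\epsilon}}\biggr\rfloor\ge1,\qquad
\Lambda=\Bigl(\frac{1-\epsilon}{\epsilon}\Bigr)^t\le\lambda^{1/6},\qquad
m=\lfloor\sqrt k\rfloor.
\]
Our goal is to show that $T_\cN(R)\ge tR/8$. Three small quantities will appear:
\[
\theta=\frac{32\Lambda^3dt}{\log m},\qquad\eta=\frac{9\Lambda^2}{\sqrt m},\qquad\gamma=\Bigl(\frac34\Bigr)^{m/2}.
\]
For large $\lambda$ they satisfy
\begin{equation}\label{eq:small}
t\theta+120dt^2\eta+96(102d)^t\gamma\le\tfrac1{10}.
\end{equation}
To see this, note that $k\ge2^\lambda$, that $d,\lambda\le\log k$, and that $t=O(\log\lambda)$. The first term is $O(t^2/\sqrt\lambda)$, and the other two tend to zero as $k$ grows.

\subsection{The hard protocol}

At least $3n/4$ parties have degree at most $4d$. As long as some link contains $m$ such parties that are still unassigned, we form a \emph{group} out of them. Since $v\le nd/k$, at most $vm\le n/4$ of these parties remain unassigned at the end. We obtain a family $\cG$ of disjoint groups, with
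\begin{equation}\label{eq:groups}
|\cG|\ge\frac{n}{2m}.
\end{equation}

For a group $G$, consider the tree with $R$ levels of nodes in which the children of a node are indexed by $\{0,1\}^G$. The input $F_u$ of a party $u\in G$ labels every node of this tree by a bit. The protocol $\pi$ starts each group at its root. In every round, each $u\in G$ broadcasts its label of the current node on all its links. The group then moves to the child indexed by these $m$ labels. This is a valid protocol because $G$ lies inside a link. Parties outside the groups have no input and send zeros.

Let the inputs be uniform and independent. Let $\Pi$ be a simulation of $\pi$ with $T$ rounds and success probability at least $\frac23$. By fixing its coins, we may assume that $\Pi$ is deterministic and succeeds with probability at least $\frac23$ over the inputs and the noise.

\subsection{An observer}

We analyze $\Pi$ through an observer, which learns information in two ways. It may \emph{reveal a round} of $\Pi$, that is, all bits sent and received in the first round it has not yet seen. It also keeps a current node for every group $G$, initially the root, and may perform a \emph{descent} of $G$. Write $x_u$ for the label that $u\in G$ gives to the current node, and $x_G=(x_u)_{u\in G}$. A descent reveals $x_G$ and moves the current node to the child $x_G$. After $R$ descents the group is \emph{finished}, and further descents do nothing.

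A \emph{state} consists of the record of some initial rounds and of one revealed path for each group. As an event, a state fixes the noise in those rounds and restricts each input separately. Namely, the input of $u$ must have the revealed labels, and must produce the recorded transmissions of $u$ from its recorded receptions. Consequently, given a state, \emph{the inputs are independent of each other and of the future noise}. A state does not depend on the order in which its parts were revealed, and a descent of one group does not affect the inputs of other groups.

Fix a state. All probabilities below are conditioned on it. For $u\in G$, let $S_u$ be the restriction of $F_u$ to the subtree of the current node, and set
\[
D_u\triangleq\df(S_u),\qquad Z_G\triangleq\frac1m\sum_{u\in G}D_u.
\]
For a finished group these quantities are zero. We call $G$ \emph{fresh} if $Z_G\le\frac1{24}$. A member $u$ of an unfinished group is \emph{balanced} if $\frac14\le\Pr(x_u=1)\le\frac34$. An unbalanced member has $D_u\ge\df(x_u)>\frac16$. Therefore
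\begin{equation}\label{eq:balanced}
\text{a fresh unfinished group has at least $3m/4$ balanced members.}
\end{equation}

The next lemma says that if a party cannot predict the next node, then little of what it has disclosed concerns the subtree of that node.

\begin{lemma}\label{lem:dilute}
Let $G$ be unfinished, $u\in G$ and $s\ge0$. Let $W_u$ consist of the bits that $u$ sends in the next $s$ rounds, and the bits that it receives in all but the last of them. Let $D'_u$ be the value of $D_u$ after revealing these rounds and performing one descent of $G$. Suppose that an event $\cE$, which may depend on auxiliary randomness, always satisfies $\Pr(x_G=y,\ \cE\mid W_u,x_u)\le\beta$ for all $y$. Then
\[
\ex[D'_u\mathbf{1}_\cE]\le\beta\bigl(D_u+4ds-\ex\,\df(x_u|W_u)\bigr).
\]
\end{lemma}

\begin{IEEEproof}
Let $S^y_u$ be the part of $S_u$ in the subtree of the child $y$. The restriction that the new state places on $F_u$ depends only on $(W_u,x_u)$. So the new law of $F_u$ is its law given $(W_u,x_u)$, and $D'_u$ equals $\df(S^y_u|W_u,x_u)$ evaluated at $y=x_G$. By the hypothesis, and then by~\eqref{eq:defsplit} and~\eqref{eq:definfo},
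\[
\ex[D'_u\mathbf{1}_\cE]\le\beta\sum_y\ex\,\df(S^y_u|W_u,x_u)\le\beta\bigl(D_u+I(S_u;W_u)-\ex\,\df(x_u|W_u)\bigr).
\]
Let $O$ consist of the other inputs and the future noise. It is independent of $S_u$. Given $O$, the variable $W_u$ is determined by the at most $4ds$ bits that $u$ sends. Hence $I(S_u;W_u)\le I(S_u;W_u|O)\le4ds$.
\end{IEEEproof}

We apply Lemma~\ref{lem:dilute} with $s=0$, with $s=1$ and with $s=t$. The first application bounds the cost of making a group fresh again.

\begin{lemma}\label{lem:recover}
From any state, the expected number of descents of $G$ needed to make $G$ fresh is at most $96Z_G$.
\end{lemma}

\begin{IEEEproof}
Suppose that $G$ is not fresh, and let $Z'_G$ be the value after one descent. Use Lemma~\ref{lem:dilute} with $s=0$ and the sure event $\cE$. If two members of $G$ are balanced, then every member can take $\beta=\frac34$. This gives $\ex Z'_G\le\frac34Z_G\le Z_G-\frac1{96}$. Otherwise at least $m-1$ members have $\df(x_u)>\frac16$, and $\beta=1$ gives $\ex Z'_G\le Z_G-\frac{m-1}{6m}\le Z_G-\frac1{96}$.

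Thus a nonnegative quantity decreases by at least $\frac1{96}$ in expectation with every descent, until $G$ is fresh. This takes at most $R$ descents, and optional stopping gives the claim.
\end{IEEEproof}

The second application limits the progress of a group, however much help it receives from the rest of the network.

\begin{lemma}\label{lem:speed}
Suppose that $G$ is fresh. After revealing $t$ rounds and performing $t$ descents of $G$, the expected value of $Z_G$ is at most $(102d)^t\gamma$.
\end{lemma}

\begin{IEEEproof}
We may alternate between rounds and descents. Consider one round followed by one descent, which take $Z_G$ to $Z'_G$. If $G$ is finished, then $Z'_G=0$. Otherwise use Lemma~\ref{lem:dilute} with $s=1$ and the sure event. Here $(W_u,x_u)$ is a function of $F_u$, so it is independent of the labels of the other members.

If $G$ is fresh, then~\eqref{eq:balanced} allows $\beta=\gamma$, and $\ex Z'_G\le5d\gamma$. If it is not, then $\beta=1$ gives $\ex Z'_G\le Z_G+4d\le97dZ_G$. The expectations $e_j$ after $j$ alternations therefore satisfy $e_1\le5d\gamma$ and $e_{j+1}\le5d\gamma+97de_j$. By induction, $e_j\le(102d)^j\gamma$.
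\end{IEEEproof}

The third application needs the following lemma, which is where the noise and the linearity of the network are used. Think of $\cL_G$ as the event that $G$ is lucky and receives an unusually large share of the network's help.

\begin{lemma}\label{lem:hide}
Fix a state in which all groups are fresh, and let $V_w$ denote the bits that $w$ receives in the next $t$ rounds. On an extension of the probability space there are events $\cL_G$, one for each unfinished group, such that
\begin{enumerate}
\item $\sum_G\Pr(\cL_G)\le\theta|\cG|$;
\item for every unfinished $G$, every $w\in G$ and every $y$, we always have $\Pr(x_G=y,\ \neg\cL_G\mid F_w,V_w)\le\eta$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:hide}.

\subsection{Proof of Theorem~\ref{th:lower}}

Pad $\Pi$ to $bt$ rounds, where $b=\max\{1,\lceil T/t\rceil\}$. The observer works in $b$ \emph{phases}. In a phase it first reveals $t$ rounds. Then, for each unfinished group, it performs one descent and continues descending until the group is fresh. All groups are fresh initially, and hence between any two phases. The observer's decisions depend only on what it has seen, so conditioning on its history is the same as conditioning on the state it has reached.

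\emph{A phase costs at most two descents per group on average.} Fix the state at the start of a phase and an unfinished group $G$. Let $N_G$ be the number of its descents in the phase. Let $Z^{(j)}$ be the value of $Z_G$ after the $t$ rounds and $j$ descents, whether or not the observer goes that far. Let $N'$ be the least $j\ge0$ with $Z^{(t+j)}\le\frac1{24}$. Then
\[
N_G\le1+t\cdot\mathbf{1}_{\{Z^{(1)}>1/24\}}+N'.
\]
By Lemmas~\ref{lem:recover} and~\ref{lem:speed}, $\ex N'\le96(102d)^t\gamma$.

Next, $(W_u,x_u)$ is a function of $(F_u,V_u)$. So Lemma~\ref{lem:hide} lets us apply Lemma~\ref{lem:dilute} with $s=t$, $\cE=\neg\cL_G$ and $\beta=\eta$. This gives $\ex[Z^{(1)}\mathbf{1}_{\neg\cL_G}]\le5dt\eta$, and by Markov's inequality
\[
\Pr\bigl(Z^{(1)}>\tfrac1{24}\bigr)\le\Pr(\cL_G)+120dt\eta.
\]
Summing over the unfinished groups and using~\eqref{eq:small}, we get
\begin{equation}\label{eq:phase}
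\sum_G\ex N_G\le\bigl(1+t\theta+120dt^2\eta+96(102d)^t\gamma\bigr)|\cG|\le2|\cG|.
\end{equation}

\emph{There are at least $R/4$ phases.} By~\eqref{eq:phase}, some group $G$ makes at most $2b$ descents in expectation over all phases. It is thus finished with probability at most $2b/R$.

Consider a final state in which $G$ is unfinished, and a member $w$ of $G$. Given this state, the output of $w$ is a function of $F_w$. To be correct, it must contain the current labels $x_u$ of all the other members. These labels are independent of each other and of $F_w$, and by~\eqref{eq:balanced} at least $m/2$ of them belong to balanced members. So the output is correct with probability at most $\gamma$. Hence $\frac23\le2b/R+\gamma$, which gives $b\ge R/4$.

\emph{One phase is not enough.} Suppose that $T\le t$. Apply Lemma~\ref{lem:hide} to the initial state, and take a group with $\Pr(\cL_G)\le\theta$. The output of a member $w$ is a function of $(F_w,V_w)$ and must contain $x_G$. It is correct with probability at most $\theta+\eta<\frac23$, a contradiction.

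Thus $T>t$, and so $b\le2T/t$. We conclude that $T\ge tR/8=\Omega(R\cdot h_{k,d})$. \hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{Shannon} C.~E. Shannon, ``A mathematical theory of communication,'' \emph{Bell System Technical Journal}, vol.~27, 1948.

\bibitem{S96} L.~J. Schulman, ``Coding for interactive communication,'' \emph{IEEE Transactions on Information Theory}, vol.~42, no.~6, pp.~1745--1756, 1996.

\bibitem{RS94} S.~Rajagopalan and L.~J. Schulman, ``A coding theorem for distributed computation,'' in \emph{Proc. STOC}, 1994, pp.~790--799.

\bibitem{ABEGH} N.~Alon, M.~Braverman, K.~Efremenko, R.~Gelles, and B.~Haeupler, ``Reliable communication over highly connected noisy networks,'' in \emph{Proc. PODC}, 2016, pp.~165--173.

\bibitem{BEGH} M.~Braverman, K.~Efremenko, R.~Gelles, and B.~Haeupler, ``Constant-rate coding for multiparty interactive communication is impossible,'' \emph{Journal of the ACM}, vol.~65, no.~1, article~4, 2017.

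\bibitem{Gal} R.~G. Gallager, ``Finding parity in a simple broadcast network,'' \emph{IEEE Transactions on Information Theory}, vol.~34, no.~2, pp.~176--180, 1988.

\bibitem{GKS} N.~Goyal, G.~Kindler, and M.~Saks, ``Lower bounds for the noisy broadcast problem,'' \emph{SIAM Journal on Computing}, vol.~37, no.~6, pp.~1806--1841, 2008.

\bibitem{MG} M.~Mukherjee and R.~Gelles, ``Multiparty interactive coding over networks of intersecting broadcast links,'' arXiv:2105.01506, 2021.

\bibitem{GHM} O.~Grossman, B.~Haeupler, and S.~Mohanty, ``Algorithms for noisy broadcast under erasures,'' arXiv:1808.00838, 2018.

\bibitem{EKS} K.~Efremenko, G.~Kol, and R.~R. Saxena, ``Interactive coding over the noisy broadcast channel,'' in \emph{Proc. STOC}, 2018.

\bibitem{EKPS} K.~Efremenko, G.~Kol, D.~Paramonov, and R.~R. Saxena, ``Tight bounds for general computation in noisy broadcast networks,'' in \emph{Proc. FOCS}, 2021.

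\bibitem{YKG} Y.~Yang, S.~Kar, and P.~Grover, ``Graph codes for distributed instant message collection in an arbitrary noisy broadcast network,'' arXiv:1508.01553, 2015.

\bibitem{FP} O.~Fischer and M.~Parter, ``All-to-all communication with mobile edge adversary: Almost linearly more faults, for free,'' arXiv:2505.05735, 2025.

\bibitem{VB} L.~G. Valiant and G.~J. Brebner, ``Universal schemes for parallel communication,'' in \emph{Proc. STOC}, 1981.

\bibitem{vanLint} J.~H. van Lint, \emph{Introduction to Coding Theory}, 3rd ed. Springer, 1999.

\bibitem{MU} M.~Mitzenmacher and E.~Upfal, \emph{Probability and Computing}. Cambridge University Press, 2005.

\end{thebibliography}

\appendices

\section{Proof of Theorem~\ref{th:rs}}\label{app:rs}

A step consists of $c_0$ bit exchanges, so the simulation takes $4c_0tR$ rounds. Call a step \emph{bad} if one of its exchanges fails. Given the past, this has probability at most $c_0p$. By~\eqref{eq:union}, there are at most $R/32$ bad steps, except with probability $2^{4R}(c_0p)^{R/32}$. We show that in this case the simulation succeeds.

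Call step $r$ \emph{clean} if, for every $j\le r$, fewer than one eighth of the steps $j,\ldots,r$ are bad. At most $R/4$ steps are not clean. Indeed, take the last such step, remove an interval that ends there and witnesses it, and repeat with the steps before that interval. The intervals are disjoint, they cover all steps that are not clean, and at least one eighth of each is bad.

A clean step is not bad. Moreover, for every $j\ge1$, fewer than $(j+1)/8\le j/4$ of the $j$ steps preceding it are bad. By Lemma~\ref{lem:tree}, a decoded string can first differ from the true one at its $j$th last symbol only if at least $j/4$ of the last $j$ received symbols are wrong. Hence in a clean step all estimated stacks and all received announcements are correct.

Let $\alpha$ be the largest integer such that every stack begins with the true messages of the first $\alpha$ rounds of $\pi$. Let $\beta\ge\alpha$ be the largest height of a stack, and put $\Phi=2\alpha-\beta$. Initially $\Phi=0$. In any step, $\alpha$ drops by at most one and $\beta$ grows by at most one, so $\Phi$ drops by at most three. We claim that a clean step increases $\Phi$ by at least one.

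If $\alpha=\beta$, no party is marked and all parties push their true messages. Both $\alpha$ and $\beta$ grow by one.

Now let $\alpha<\beta$. No party of height $\alpha$ is marked in line~2, and marks pass only between equal heights. So no such party pops, and $\alpha$ does not drop. On the other hand, every party $u$ of height $\beta$ becomes marked:
\begin{itemize}
\item If some party is lower, follow a path of at most three hops from $u$ to it. The party just before the first drop in height is marked in line~2, and its mark travels back to $u$ in line~3.
\item If all heights equal $\beta$, then some party has a wrong entry in position $\alpha+1$. The earlier entries of its neighbours are correct, so it is marked in line~2. Its mark reaches everybody in line~3.
\end{itemize}
Thus all parties of height $\beta$ pop. Every height changes by exactly one in every step, so all heights have the same parity. The other parties therefore had height at most $\beta-2$, and $\beta$ drops by one. This proves the claim.

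After $r$ steps we thus have $\alpha\ge\Phi\ge r-4\cdot\frac R4=r-R$. So $\alpha\ge R$ at the start of each of the last $2R$ steps. In each of these steps that is clean, every party records its true transcript. These steps form a majority, and all outputs are correct. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:hide}}\label{app:hide}

Two ideas in this proof are from~\cite{GKS}. One is to publish what a party would send for either value of its bit. The other is to measure progress by likelihood ratios under single-bit changes.

\subsection{A public board}

Put $x_u=0$ for every party that is not in an unfinished group, and let $x\in\{0,1\}^n$ be the vector of all the $x_u$. Its coordinates are independent. We generate the next $t$ rounds as follows, with all draws independent.

Draw $x$. For each party $u$, draw $F^0_u$ and $F^1_u$, where $F^j_u$ has the law of the input of $u$ given $x_u=j$. If that condition has probability zero, omit the condition. The actual input is $F_u=F_u^{x_u}$. For each ordered pair $(w,u)$ of neighbours, draw strings $N_{wu},N'_{wu}\in\{0,1\}^t$ of $\mathrm{Ber}(\epsilon)$ bits, and put
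\[
Y_{wu}=N_{wu}\oplus(x_u,\ldots,x_u).
\]

In round $r\in[t]$, for each of its links, party $u$ computes the bits $b^0$ and $b^1$ that it would send with inputs $F^0_u$ and $F^1_u$, given the bits that it has actually received. Both bits are written on a board. Another member $w$ of the link receives
\[
b^0\oplus N'_{wu}(r)\quad\text{if }b^0=b^1,\qquad\qquad b^0\oplus Y_{wu}(r)\quad\text{if }b^0\ne b^1.
\]
Since the network is linear, $w$ receives only one bit from $u$ per round. In both cases this bit is $b^{x_u}$ plus a noise bit that has not been used before. So the inputs and the execution have the correct joint law.

Let $\tau$ be the final content of the board. It has $2ndt$ bits. Define
\[
\omega_w=\bigl(F^0_w,\ F^1_w,\ (N'_{wu},Y_{wu})_{u\sim w}\bigr),
\]
where $u\sim w$ means that $u$ is a neighbour of $w$. What $w$ writes in a round is a function of $\omega_w$ and of the earlier content of the board, and this function does not involve $x$. Hence the event that $\tau$ takes a given value is a product set in the variables $\omega_w$, the same for all $x$.

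For any $x\in\{0,1\}^n$, let $P_x$ and $\ex_x$ refer to this experiment with $x$ held fixed. Under $P_x$ the $\omega_w$ are independent. Let $x^u$ be $x$ with coordinate $u$ flipped. Passing from $P_x$ to $P_{x^u}$ changes only the laws of the strings $Y_{wu}$ with $w\sim u$. Put
\[
L_{wu}=\frac{P_{x^u}(Y_{wu})}{P_x(Y_{wu})},\qquad\ell_{wu}=\ex_x[L_{wu}\mid\tau],\qquad Q_u=\frac{P_x(\tau)}{P_{x^u}(\tau)}.
\]
Both $L_{wu}$ and $\ell_{wu}$ lie in $[1/\Lambda,\Lambda]$ and have mean $1$ under $P_x$. By the product structure,
\begin{equation}\label{eq:ratio}
\frac1{Q_u}=\prod_{w\sim u}\ell_{wu},\qquad\text{and}\qquad
\frac{P_{x^u}(\tau,\omega_w)}{P_x(\tau,\omega_w)}=\frac{L_{wu}}{\ell_{wu}}\cdot\frac1{Q_u}\ge\frac1{\Lambda^2Q_u}\quad\text{for }w\sim u.
\end{equation}

\subsection{Few groups are lucky}

Fix $x$. For $\ell\ge1/\Lambda$ we have $\ell-1-\ln\ell\le(\ell-1)^2/\ell\le\Lambda(\ell-1)^2$. Hence
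\[
\ex_x\ln Q_u=\sum_{w\sim u}\ex_x[\ell_{wu}-1-\ln\ell_{wu}]\le\Lambda\sum_{w\sim u}\ex_x(\ell_{wu}-1)^2.
\]
Now $|\ell_{wu}-1|$ is at most $\Lambda$ times the total variation distance between the law of $Y_{wu}$ and its law given $\tau$. Pinsker's inequality gives
\[
\ex_x(\ell_{wu}-1)^2\le\frac{\Lambda^2\ln2}{2}\,I_x(Y_{wu};\tau),
\]
where $I_x$ is mutual information under $P_x$, in bits. The strings $Y_{wu}$ are independent under $P_x$. So these informations, summed over all pairs $(w,u)$, are at most the entropy of $\tau$, which is at most $2ndt$. Therefore
\[
\sum_u\ex_x\log Q_u\le\Lambda^3ndt.
\]
The negative part of $\log Q_u$ is at most $1/Q_u$, whose mean is $1$. It follows that $\sum_u\ex_x\max\{0,\log Q_u\}\le2\Lambda^3ndt$.

Call $u$ \emph{exposed} if $Q_u>\sqrt m$. This is determined by $(x,\tau)$. By Markov's inequality, and averaging over $x$, the expected number of exposed parties is at most $4\Lambda^3ndt/\log m$. Let $\cL_G$ be the event that more than $m/4$ members of $G$ are exposed. The groups are disjoint, so by~\eqref{eq:groups},
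\[
\sum_G\Pr(\cL_G)\le\frac{16\Lambda^3ndt}{m\log m}\le\theta|\cG|.
\]
This is the first assertion.

\subsection{Members of the other groups cannot guess}

Fix an unfinished group $G$ and $w\in G$. Condition on $\tau$, on $\omega_w$, on $x_w$, and on the coordinates of $x$ outside $G$. A value $y$ of $x_G$ now determines $x$, and so determines whether $\cL_G$ holds. Consider a value of positive conditional probability for which $\cL_G$ does not hold.

By~\eqref{eq:balanced}, at least $\frac{3m}4-\frac m4-1\ge\frac m3$ members $u\ne w$ of $G$ are balanced and not exposed. Each such $u$ is a neighbour of $w$. The vector $x^u$ agrees with the conditioned coordinates, and its prior probability is at least one third of that of $x$. By~\eqref{eq:ratio} and Bayes' rule, its conditional probability is at least $1/(3\Lambda^2\sqrt m)$ times that of $x$. The vectors $x^u$ are distinct, so their conditional probabilities sum to at most $1$. The conditional probability of $x$ is therefore at most
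\[
\frac{3\Lambda^2\sqrt m}{m/3}=\eta.
\]

Thus, under this conditioning, the event $\{x_G=y,\ \neg\cL_G\}$ has probability at most $\eta$ for every $y$. Finally, $(F_w,V_w)$ is a function of $(\tau,\omega_w,x_w)$, and averaging gives the second assertion. \hfill$\blacksquare$

\end{document}
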